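\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\tO}{\widetilde O}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\title{Exact Robustness Verification of Tree Ensembles\\ Beyond Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exact robustness verification for an ensemble of $K$ decision trees with at most $n$ leaves each over $d$ features. Chen et al.\ solved this problem in time $\min\{O(n^K),O((2Kn)^d)\}$ by searching for cliques in an intersection graph of boxes. For constant $d$, the best exponent in terms of $K$ that we know of in the literature is Chan's $0.429K+O(1)$ for detecting such cliques. We give a deterministic verification algorithm with exponent $\frac{22}{67}K+o(K)\le 0.329K+O(1)$. It applies for all constant $K$ and $d$ and integer leaf values, with an additional factor nearly linear in the largest absolute value. The same exponent holds for finding a $K$-clique among $n$ boxes. The algorithm uses no fast matrix multiplication. It deliberately counts some inconsistent tuples of leaves and then subtracts them. We also prove that any dynamic program that combines leaf values only by maxima and sums needs $\Omega(n^{(K-1)/3})$ operations on some ensembles, even for values in $\{0,1\}$. For large $K$ our algorithm is therefore polynomially faster in the worst case than every such program.
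\end{abstract}

\section{Introduction}

A tree ensemble, such as a random forest or a gradient boosted model, is robust at an input if no small perturbation changes its prediction. Finding such a perturbation is NP-complete~\cite{kantchelian}. Chen, Zhang, Si, Li, Boning and Hsieh~\cite{chen} refined this picture. They showed that $K$ trees with at most $n$ leaves each over $d$ features can be verified exactly in time
\begin{equation}\label{eq:old}
\min\{O(n^K),\ O((2Kn)^d)\}.
\end{equation}
Algorithms from computational geometry reduce both exponents when $d$ is constant. The second term can be replaced by $O((Kn)^{d/2})$ for $d\ge3$~\cite{chan13}. For forests that decide by voting, the first can be replaced by $O(n^{0.429K+O(1)})$~\cite{chan23}. We are interested in the first term, which matters when there are about as many features as trees, or more. We ask two questions:
\begin{itemize}
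\item How small can the exponent be made by dynamic programming over tuples of leaves, the approach taken in~\cite{chen}?
\item Can an algorithm of a different kind do better?
\end{itemize}

We show that dynamic programming stops at the exponent $K/3+o(K)$, and that this limit can be passed. Our main result, Theorem~\ref{thm:main}, verifies an ensemble with integer leaf values in $[-U,U]$ in time
\[
U\cdot n^{\frac{22}{67}K+o(K)}\cdot\operatorname{polylog}(nU)
\qquad\text{for constant $K$ and $d$,}
\]
where $\frac{22}{67}=\frac13-\frac1{201}$ and the $o(K)$ term does not depend on $d$.

First, we split the input into regular instances. Each is summarized by one concave function, which measures how much a tree shares with a random subset of the other trees. Next, we give two dynamic programs whose costs move in opposite directions as this function grows. Finally, for the instances on which both are slow, we compress the tables that join two halves of the ensemble by hashing. We remove the resulting false matches exactly, using a \emph{different} division of the ensemble into halves.

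The result is asymptotic. The gain appears only for large $K$, the logarithmic factors are large, and we make no claim of practical speed.

\section{Background and Related Work}

\paragraph{Robustness verification.}
We use the formulation of~\cite{chen}. Each leaf has a value, and the inputs reaching it form a box $(l_1,r_1]\times\dots\times(l_d,r_d]$. A tuple consisting of one leaf per tree is \emph{valid} if its boxes have a common point in the $\ell_\infty$ ball $\mathrm{Ball}(x,\epsilon)$. The value $v(\omega)$ of a tuple $\omega$ is the sum of its leaf values. For a negatively classified example $x$, verification asks whether
\[
v^*=\max\{v(\omega):\omega\text{ is valid}\}
\]
is positive. Our algorithms compute $v^*$. We first discard all leaves whose box misses the ball. By Helly's theorem for intervals, a tuple of the remaining leaves is valid exactly when its boxes intersect pairwise (see Lemmas~1 and~2 of~\cite{chen}).

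\paragraph{Exact algorithms for ensembles and boxes.}
Thus $v^*$ is the largest weight of a $K$-clique in a vertex-weighted graph. General clique algorithms based on matrix multiplication~\cite{np,cl} apply for every $d$, but their exponent is at least $2K/3$. The two bounds of Chan quoted above are his algorithms for the weighted depth of boxes~\cite{chan13} and for cliques in box intersection graphs~\cite{chan23}. The latter is the closest earlier result to ours. It uses fast matrix multiplication and concerns unweighted cliques. It extends to votes $\pm1$ by trying all $2^K$ sign patterns. Parameterized hardness results for related questions about ensembles appear in~\cite{ordyniak,bassan}.

\paragraph{Techniques we build on.}
The replacement of box intersections by equalities in Lemma~\ref{lm:labels} is known~\cite{ij,chan23}. Splitting relations into nearly uniform parts and analyzing them through submodular functions goes back to~\cite{alon,marx,panda}.

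Cancellation has recently given faster algorithms for 3SUM and shortest paths~\cite{avw} and for hypercliques~\cite{fischer,alppw,cimy}. We owe to this line of work the idea of merging terms and subtracting the collisions. In particular, the hash function in Lemma~\ref{lm:identity} is a symmetric form of the window construction of Bringmann and Gorbachev~\cite[Section~4]{bg}. They correct its collisions with rectangular matrix products. We factor the collisions across a second bipartition and combine this with entropy bounds on the number of partial solutions.

Our lower bound applies the method of Jerrum and Snir~\cite{js} (see also~\cite{jukna}, and~\cite{fkz} for join queries) to a Tanner code~\cite{tanner}.

\section{Proposed Algorithm}

Throughout, $K\ge2$ is fixed, $n\ge 2$, and logarithms are to base two. The notation $\tO$ hides a factor $C_K(\log nU)^{C_K}$, where $C_K$ depends only on $K$ and we take $U=1$ when the leaf values play no role. Constants in exponents of $n$ are absolute. We put
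\[
L=\lceil\log(2Kn)\rceil,\qquad \tau=\lceil K^{1/4}\rceil,\qquad \xi=K^{3/4}\sqrt{\log K}.
\]
Tables are stored as balanced search trees that hold only the entries actually created.

\subsection{Reducing Verification to Regular Instances}

We begin by replacing the geometry with equality constraints between pairs of trees.

\begin{definition}
A \emph{labeled instance} consists of sets $X_1,\dots,X_K$ of at most $n$ leaves each. Every leaf in $X_i$ carries one label toward each $j\ne i$. A tuple $(\ell_i)_{i\in S}$ with $S\subseteq[K]$ and $\ell_i\in X_i$ is \emph{consistent} if, for all distinct $i,j\in S$, the label of $\ell_i$ toward $j$ equals the label of $\ell_j$ toward $i$. A \emph{solution} is a consistent tuple on $[K]$.
\end{definition}

\begin{lemma}\label{lm:labels}
There are at most $L^{dK(K-1)}$ labeled instances, each constructible in time $\tO(dn)$, whose solutions together are exactly the valid tuples.
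\end{lemma}

For $A\subseteq[K]\setminus\{i\}$, the \emph{$A$-signature} of a leaf in $X_i$ is the list of its labels toward $A$. Let $s_i(A)$ be the number of distinct $A$-signatures in $X_i$, and let $m_i(A)$ be the largest number of leaves of $X_i$ that share one. Put $Q=2(\log n+1)^{2^K}=\tO(1)$.

\begin{definition}
A labeled instance with nonempty sets $X_i$ is \emph{regular} if
\begin{align}
s_i(A)\,m_i(A)&\le Q|X_i| &&\text{for all $i$ and $A$,}\tag{R1}\\
\textstyle\prod_{i\ne j}s_i(\{j\})&\le n^\tau &&\text{for all $j$.}\tag{R2}
\end{align}
\end{definition}

Condition (R1) says that no signature is much more common than average. Condition (R2) says that no single tree has a large influence on the others.

\begin{lemma}\label{lm:regular}
In time $\tO(n^{2K/\tau+2})$, a labeled instance can be split into $\tO(n^{2K/\tau})$ regular instances whose solution sets partition its own.
\end{lemma}

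Both lemmas are proved in Appendix~\ref{app:reduce}. From now on we fix a regular instance.

Let $g_i(A)$ be the Shannon entropy of the $A$-signature of a uniformly random leaf of $X_i$, divided by $\log n$. The function $g_i$ is monotone and submodular, takes values in $[0,1]$, and vanishes on the empty set. The entropy lies between $\log(|X_i|/m_i(A))$ and $\log s_i(A)$, so regularity gives
\begin{equation}\label{eq:entropy}
s_i(A)\le Qn^{g_i(A)},\qquad m_i(A)\le Qn^{1-g_i(A)},\qquad \sum_{i\ne j}g_i(\{j\})\le\tau .
\end{equation}
Let $A_{i,p}$ contain each element of $[K]\setminus\{i\}$ independently with probability $p$, and define
\[
g(p)=\frac1K\sum_{i=1}^K\mathbb E\,g_i(A_{i,p}),\qquad F(p)=\int_0^p(1-g(t))\,dt .
\]
Then $g(0)=0$ and $0\le g\le1$. The function $g$ is concave: its second derivative is a nonnegative combination of the quantities $g_i(A\cup\{j,k\})-g_i(A\cup\{j\})-g_i(A\cup\{k\})+g_i(A)$, which are at most zero by submodularity.

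For disjoint $S,T\subseteq[K]$, a tuple on $S$ assigns a label to every pair in $S\times T$. The \emph{interface} $I(S,T)$ is the set of all labelings that arise from tuples on $S$, consistent or not. Its size is $\prod_{i\in S}s_i(T)$, and membership can be tested in time $\tO(1)$.

The next lemma places the trees in the unit interval so that $g$ controls all the sizes we need. Given positions $t_1,\dots,t_K\in[0,1)$, write $S_J=\{i:t_i\in J\}$, and let $|J|$ be the length of $J$.

\begin{lemma}\label{lm:positions}
Let $\mathcal J$ be a family of $O(K)$ subsets of $[0,1)$, each a finite union of intervals. There are distinct positions such that the following hold for all $J\in\mathcal J$.
\begin{enumerate}
\item[(a)] $|S_J|\le K|J|+O(\xi)$.
\item[(b)] $|I(S_J,S_{J'})|=\tO\bigl(n^{K|J|\,g(|J'|)+O(\xi)}\bigr)$ for every $J'\in\mathcal J$ disjoint from $J$.
\item[(c)] The consistent tuples on $S_J$ can be listed in time $\tO\bigl(n^{KF(|J|)+O(\xi)}\bigr)$, by adding the trees in order of position.
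\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:positions}. The algorithm never has to compute $g$ or the positions. Each routine below depends only on an ordering and an ordered partition of $[K]$, and it is correct for every such choice. The number of choices depends only on $K$. We run all of them in an interleaved fashion and stop when one finishes.

\subsection{Verifying Tree Ensembles by Dynamic Programming}

Our first two routines work for arbitrary real leaf values.

\begin{lemma}\label{lm:dp}
The largest value of a solution of a regular instance can be computed in time $\tO(n^{\gamma K+O(\xi)})$, where $\gamma=\min\{\frac12g(\frac12),\,F(\frac12)\}$.
\end{lemma}

\begin{proof}
\emph{Sweeping.} Divide $[0,1)$ into $K$ equal cells. Apply Lemma~\ref{lm:positions} to the cells and to the intervals $[0,p)$ and $[p,1)$ for $p=0,\frac1K,\dots,1$. At each such $p$, let $S=S_{[0,p)}$ and $T=[K]\setminus S$. For each labeling that lies in both $I(S,T)$ and $I(T,S)$, we store the best value of a consistent tuple on $S$ with that labeling, among those that survived the earlier steps. The restriction of a solution always survives.

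To move across a cell, combine every stored entry with each of the $n^{O(\xi)}$ tuples on the trees of that cell, check the labels, and update the next table. With $q=\min\{p,1-p\}$, the table at $p$ has $\tO(n^{Kq\,g(1-q)+O(\xi)})$ entries. By concavity,
\[
q\,g(1-q)\le 2q(1-q)\,g(\tfrac12)\le\tfrac12g(\tfrac12).
\]

\emph{Meeting in the middle.} List the consistent tuples on $S_{[0,1/2)}$ and on $S_{[1/2,1)}$ by Lemma~\ref{lm:positions}(c). Group both lists by the labeling between the halves. For each labeling that occurs on both sides, add the two best values. Return the largest sum.
\end{proof}

Concavity gives $F(\frac12)\le\frac12-\frac14g(\frac12)$. Hence
\begin{equation}\label{eq:third}
\gamma\le\tfrac13\cdot\tfrac12g(\tfrac12)+\tfrac23F(\tfrac12)\le\tfrac13 .
\end{equation}
Section~\ref{sec:lower} shows that maxima and sums alone cannot improve on the constant $\frac13$.

\subsection{A Faster Algorithm by Cancelling Collisions}

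The following identity tests two equalities at once. Brackets denote indicators. Comparing $(a,b)$ with $(a',b')$ directly takes $N^2$ terms, and so does comparing $(a,b')$ with $(a',b)$. If both groupings may be used together, far fewer terms suffice.

\begin{lemma}\label{lm:identity}
Let $N=64^k$ with $k\ge1$. In time $O(N^3)$ one can construct a map $h$ from $\Z_N^2$ to a set of size $N^{5/3}$, an index set $E$ of size $O(N^{5/3})$, and sets $P_e,P'_e\subseteq\Z_N^2$ for $e\in E$, such that $\sum_e(|P_e|+|P'_e|)=O(N^2)$ and, for all $a,a',b,b'\in\Z_N$,
\begin{equation}\label{eq:identity}
[a=a']\,[b=b']=[h(a,b)=h(a',b')]-\sum_{e\in E}[(a,b')\in P_e]\,[(a',b)\in P'_e].
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:identity}. To make use of the subtraction, we count solutions by value instead of maximizing over them.

\begin{lemma}\label{lm:cancel}
Let $0<p<\frac12$, and let the leaf values be integers in $[-U,U]$. The largest value of a solution of a regular instance can be computed in time $\tO(Un^{\gamma' K+O(\xi)})$, where
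\[
\gamma'=\max\Bigl\{F(p),\ \ 1-2p+\tfrac{11}3\cdot\tfrac p2\,g(\tfrac p2)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Add $U$ to every leaf value. We compute the polynomial $\Phi(Y)=\sum_\omega Y^{v(\omega)}$, summed over all solutions. If $\Phi=0$ there is no solution. Otherwise the answer is $\deg\Phi-KU$. All polynomials below have degree at most $2KU$ and coefficients of $\tO(1)$ bits, so one addition or multiplication costs $\tO(U)$.

\emph{Five parts.} Divide $[0,1)$ into an interval $J_0$ of length $1-2p$ and four intervals $J_1,\dots,J_4$ of length $p/2$. Apply Lemma~\ref{lm:positions} to these intervals and their pairwise unions, and write $S_\alpha=S_{J_\alpha}$. There is a power of $64$,
\[
N=\tO\bigl(n^{K\frac p2g(\frac p2)+O(\xi)}\bigr),
\]
that bounds the six interfaces $I(S_\alpha,S_\beta)$ with $1\le\alpha<\beta\le4$. Number each of these interfaces injectively by elements of $\Z_N$. We ignore any tuple on $S_\beta$ whose labeling toward such an $S_\alpha$ is not in $I(S_\alpha,S_\beta)$, since it belongs to no solution.

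Let $\Omega$ be the set of remaining tuples on $[K]$ that satisfy all label equalities, except possibly those between $S_1$ and $S_4$ and those between $S_2$ and $S_3$. A member of $\Omega$ has well-defined labelings $\lambda_{12},\lambda_{34},\lambda_{13},\lambda_{24}\in\Z_N$ between the indicated parts. Let $a$ and $a'$ be the labelings of $S_1\times S_4$ given by its leaves in $S_1$ and in $S_4$, respectively. Let $b$ and $b'$ be the labelings of $S_2\times S_3$ given by its leaves in $S_2$ and in $S_3$, respectively. Then
\[
\Phi=\sum_{\omega\in\Omega}Y^{v(\omega)}[a=a'][b=b']=\Phi^+-\Phi^-,
\]
where $\Phi^+$ and $\Phi^-$ come from the two terms on the right of~\eqref{eq:identity}.

\emph{Four tables.} List the consistent tuples on $S_1\cup S_2$, $S_3\cup S_4$, $S_1\cup S_3$ and $S_2\cup S_4$. This takes time $\tO(n^{KF(p)+O(\xi)})$. Each listed tuple $\omega$ that is not ignored adds $Y^{v(\omega)}$ to the entries shown below, where $\mu$ is its labeling toward $S_0$:
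\[
\begin{array}{ll}
S_1\cup S_2:& T_{12}[\mu,\lambda_{13},\lambda_{24},h(a,b)],\\[2pt]
S_3\cup S_4:& T_{34}[\mu,\lambda_{13},\lambda_{24},h(a',b')],\\[2pt]
S_1\cup S_3:& T_{13}[\mu,\lambda_{12},\lambda_{34},e]\quad\text{for every $e$ with }(a,b')\in P_e,\\[2pt]
S_2\cup S_4:& T_{24}[\mu,\lambda_{12},\lambda_{34},e]\quad\text{for every $e$ with }(a',b)\in P'_e.
\end{array}
\]
In each row, all indices are read from the leaves of $\omega$ itself.

For a consistent tuple $\omega_0$ on $S_0$, let $\mu_{\alpha\beta}$ be its labeling toward $S_\alpha\cup S_\beta$. Then
\begin{align*}
\Phi^+&=\sum_{\omega_0}Y^{v(\omega_0)}\sum_{\lambda,\lambda',z}T_{12}[\mu_{12},\lambda,\lambda',z]\;T_{34}[\mu_{34},\lambda,\lambda',z],\\
\Phi^-&=\sum_{\omega_0}Y^{v(\omega_0)}\sum_{\lambda,\lambda',e}T_{13}[\mu_{13},\lambda,\lambda',e]\;T_{24}[\mu_{24},\lambda,\lambda',e].
\end{align*}
Indeed, in the first formula the equalities for the pairs $12$ and $34$ hold within the lists, and those for $13$ and $24$ are enforced by $\lambda$ and $\lambda'$. In the second formula these roles are exchanged. In both, the first index enforces the equalities with $S_0$. So both formulas range over exactly $\Omega$. Each has $O(n^{|S_0|}N^2N^{5/3})$ terms, which gives the second expression in $\gamma'$.

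\emph{The cost of filling the tables.} One tuple may contribute to many entries of $T_{13}$ or $T_{24}$. To control this, fix $(s,t)\in\Z_N^2$, and before applying~\eqref{eq:identity} add $s$ to $a$ and $a'$ and add $t$ to $b$ and $b'$. This does not change its left side.

Let $f(a,b')$ be the number of sets $P_e$ containing $(a,b')$, and let $c(a,b')$ be the number of listed tuples on $S_1\cup S_3$ with these two labelings. The number of updates to $T_{13}$ is $\sum_{a,b'}c(a,b')f(a+s,b'+t)$. Since $\sum f=O(N^2)$, its average over $(s,t)$ is $O(1)$ times the length of the list. The same holds for $T_{24}$. Two cyclic convolutions give the total number of updates for all $(s,t)$ in time $\tO(N^2)$, and we use a best pair. For each point of $\Z_N^2$, the sets containing it are tabulated in advance. Filling the tables thus takes $O(1)$ updates per listed tuple on average, and the preprocessing time $\tO(N^3)$ is within our bound.
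\end{proof}

Whenever both dynamic programs are slow, this third routine is fast. This gives our main result.

\begin{theorem}\label{thm:main}
Consider an ensemble of $K$ trees with at most $n$ leaves each, $d$ features, and integer leaf values in $[-U,U]$, where $U\ge1$. The value $v^*$, and hence exact robustness, can be computed deterministically in time
\[
\tO\Bigl(U\cdot n^{\frac{22}{67}K+O(K^{3/4}\sqrt{\log K})}\cdot\lceil\log(2Kn)\rceil^{dK^2}\Bigr).
\]
In particular, for constant $K$ and $d$ and $U=n^{O(1)}$, the time is $O(n^{0.329K+O(1)})$.
\end{theorem}

\begin{proof}
Let $c=\frac{22}{67}$. By Lemmas~\ref{lm:labels} and~\ref{lm:regular}, and since $dL^{dK(K-1)}\le L^{dK^2}$, it suffices to solve one regular instance in time $\tO(Un^{cK+O(\xi)})$. Lemma~\ref{lm:dp} does so unless
\[
g(\tfrac12)>2c\qquad\text{and}\qquad F(\tfrac12)>c .
\]
In that case choose $p\in(0,\frac12)$ with $F(p)=c$. Concavity gives $g(p)\ge2p\,g(\frac12)>4cp$. The trapezoid rule underestimates the integral of a concave function, so
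\[
p-c=\int_0^pg(t)\,dt\ \ge\ \tfrac p2\,g(\tfrac p2)+\tfrac p4\,g(p)\ \ge\ \tfrac p2\,g(\tfrac p2)+cp^2 .
\]
The second expression in Lemma~\ref{lm:cancel} is therefore at most
\[
\varphi(p)=1-2p+\tfrac{11}3\,(p-c-cp^2).
\]
On $[0,\frac12]$ we have $\varphi'(p)=\frac53-\frac{22}3cp\ge\frac53-\frac{11}3c>0$. Hence
\[
\varphi(p)\le\varphi(\tfrac12)=\tfrac{11}3\bigl(\tfrac12-\tfrac54c\bigr)=\tfrac{11}3\cdot\tfrac6{67}=c ,
\]
and Lemma~\ref{lm:cancel} applies with $\gamma'=c$. The last assertion follows from $\frac{22}{67}<0.3284$.
\end{proof}

\subsection{Other Verification Problems and the Scope of the Result}

\paragraph{Other queries.}
The ball may be replaced by any box, so the theorem covers the more general queries of~\cite[Section~3.4]{chen}. The minimal adversarial perturbation is found by binary search over the at most $Kn$ distances from $x$ to the split thresholds.

\paragraph{Cliques among boxes.}
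We never used that the boxes of one tree are disjoint. To find a $K$-clique among $n$ numbered boxes, take $K$ copies of the family and add $K-1$ coordinates. In the $i$th new coordinate, box number $m$ has the interval $(m,\infty)$ in copy $i$, the interval $(-\infty,m]$ in copy $i+1$, and the whole line in the other copies. The pairwise intersecting tuples are then the cliques listed in increasing order. So for constant $K$ and $d$, a $K$-clique can be detected in time $O(n^{0.329K+O(1)})$, improving the bound $O(n^{0.429K+O(1)})$ of~\cite{chan23}.

\paragraph{Real leaf values.}
Theorem~\ref{thm:main} covers voting forests and leaf values of any fixed precision. For real values in $[-1,1]$, rounding gives $v^*$ to within an additive $\delta$ with $U=\lceil K/\delta\rceil$. For exact verification with arbitrary real values we obtain only the exponent $K/3+O(\xi)$, from Lemma~\ref{lm:dp} and~\eqref{eq:third}.

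\paragraph{The number of features.}
The theorem improves the first term of~\eqref{eq:old} and says nothing new about the second. For fixed $K$, its last factor is $n^{o(1)}$ as long as $d=o(\log n/\log\log n)$.

Making the dependence on $d$ polynomial would give the exponent $\frac{22}{67}k+o(k)$ for $k$-Clique in general graphs. To see this, take a $k$-partite graph on $M$ vertices with $k=K^2$, and give each tree $K$ of the parts. A tree reads $K$ private features that select one vertex from each of its parts, and checks that they form a clique. It then tests shared Boolean features $y_w$, one per vertex. It requires $y_w=1$ for its selected vertices, and $y_w=0$ for every vertex $w$ outside its parts that is not adjacent to all of them. It outputs $1$ if all checks pass, and $0$ otherwise. Each tree has $O(M^{K+1})$ leaves, and $v^*=K$ exactly when the graph has a $k$-clique.

\section{A Lower Bound for Dynamic Programming}\label{sec:lower}

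Fix the trees and the ball, and regard the leaf values as inputs. A \emph{$(\max,+)$-circuit} is a circuit on these inputs, without constants, in which every gate computes the maximum or the sum of two earlier values. It may depend arbitrarily on the trees and the ball. The two routines of Lemma~\ref{lm:dp} are of this kind. So are the clique enumeration of~\cite{chen} and the multi-level algorithm of that paper when run to its last level.

\begin{theorem}\label{thm:lower}
For every $K\ge4$ there is a constant $c_K>0$ with the following property. For infinitely many $n$, there are $K$ trees with at most $n$ leaves each over $d=\binom K2$ features, and a ball, such that every $(\max,+)$-circuit that computes $v^*$ for all leaf values in $\{0,1\}$ has at least $c_Kn^{(K-1)/3}$ gates.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Theorem~\ref{thm:main} applies to the same inputs with $U=1$, and is faster by a factor $n^{K/201-o(K)}$. We have no reason to think that the constant $\frac{22}{67}$ is optimal.

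\appendix

\section{Proofs of Lemmas~\ref{lm:labels} and~\ref{lm:regular}}\label{app:reduce}

\begin{proof}[Proof of Lemma~\ref{lm:labels}]
In each feature, replace the endpoints, including $\pm\infty$, by their ranks written with $L$ bits. Equal endpoints get equal ranks. A tuple is valid exactly when $l_t(\ell_i)<r_t(\ell_j)$ for all features $t$ and all ordered pairs $i\ne j$. An inequality $l<r$ holds exactly when there is a position at which $l$ has bit $0$, $r$ has bit $1$, and all earlier bits agree.

We make one instance for each way of choosing such a position for all $dK(K-1)$ inequalities. In it, we discard the leaves that have a wrong bit at a chosen position. The label of a leaf of tree $i$ toward $j$ lists the bits of its endpoints before the chosen positions, for the $2d$ inequalities between $i$ and $j$ in a fixed order. Every solution of such an instance is valid, and every valid tuple is a solution of one of them. After sorting, the labels can be renamed to integers in $[2n]$.
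\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:regular}]
We may assume $Q^K\le n^{\tau/2}$. Otherwise $n$ is bounded in terms of $K$, and we split every $X_i$ into single leaves. We alternate two steps.

\emph{Splitting.} Start with $\Lambda=X_i$. For $\ell\in\Lambda$, let $n_A(\ell)$ be the number of leaves of $\Lambda$ with the same $A$-signature as $\ell$. Call $(\lfloor\log n_A(\ell)\rfloor)_A$ the profile of $\ell$. There are at most $Q/2$ profiles. So the set $X$ of leaves with the most frequent profile $(\sigma_A)_A$ has size at least $2|\Lambda|/Q$.

In $X$ there are at most $|\Lambda|/2^{\sigma_A}$ distinct $A$-signatures, each shared by fewer than $2^{\sigma_A+1}$ leaves. The product of these numbers is $2|\Lambda|\le Q|X|$, so $X$ satisfies (R1). Remove $X$ from $\Lambda$ and repeat. This exhausts $X_i$ in $O(Q\log n)$ rounds. Choosing one part for each $i$ gives $\tO(1)$ instances satisfying (R1).

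\emph{Branching.} Suppose that one of these instances violates (R2) for some $j$. Branch on the leaf of $X_j$, and keep in every other $X_i$ only the leaves consistent with it. By (R1), at most $Q|X_i|/s_i(\{j\})$ leaves remain. So $\prod_i|X_i|$ falls by a factor of at least $n^\tau/Q^K\ge n^{\tau/2}$. Discard the branches with an empty set, and return to the splitting step in the others.

The product starts at no more than $n^K$, so a surviving instance has undergone at most $2K/\tau$ branchings. Each has at most $n$ branches, and each branch is built and split in time $\tO(n)$. Both steps partition the set of solutions.
\end{proof}

\section{Proof of Lemma~\ref{lm:positions}}\label{app:positions}

\begin{proof}
Choose the positions independently and uniformly. They are distinct almost surely. For $J\in\mathcal J$ and $J'\in\mathcal J$ disjoint from $J$, put
\[
D_{J,J'}=\sum_{i\in S_J}g_i(S_{J'}),\qquad
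G_J=\sum_{i\in S_J}\bigl(1-g_i(S_{J\cap[0,t_i)})\bigr).
\]
Conditioning on $t_i$ in the $i$th summand gives
\[
\mathbb E|S_J|=K|J|,\qquad \mathbb E D_{J,J'}=K|J|\,g(|J'|),\qquad
\mathbb E G_J=K\int_J\bigl(1-g(|J\cap[0,t)|)\bigr)dt=KF(|J|).
\]

Suppose that one position $t_j$ is changed. In each of these three sums, the summand of $j$ changes by at most $1$. In the summand of $i\ne j$, the argument of $g_i$ can only gain or lose $j$. By monotonicity and submodularity, that summand changes by at most $g_i(\{j\})$. By~\eqref{eq:entropy}, the sum changes by at most $\tau+1$.

McDiarmid's inequality~\cite{mcd} says that a function of $K$ independent variables with this property exceeds its mean by $\eta$ or more with probability at most $\exp(-2\eta^2/(K(\tau+1)^2))$. There are $O(K^2)$ sums. So there are positions for which every sum exceeds its mean by at most $O(\tau\sqrt{K\log K})=O(\xi)$.

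This proves (a). Part (b) follows from $|I(S_J,S_{J'})|\le Q^Kn^{D_{J,J'}}$. For (c), extend consistent tuples one tree at a time, in order of position. When tree $i$ is added, its signature toward the set $A$ of earlier trees in $S_J$ is prescribed. There are at most $m_i(A)\le Qn^{1-g_i(A)}$ extensions, and they can be looked up once $X_i$ is sorted by signature. Each of these upper bounds is at least $1$, so every intermediate list has at most $Q^Kn^{G_J}$ members.
\end{proof}

\section{Proof of Lemma~\ref{lm:identity}}\label{app:identity}

\begin{proof}
\emph{Windows.} A window is a subset of $[10k]$ of size $5k$. For a fixed window $W$, the sum of $2^{-|W\triangle W'|}$ over all subsets $W'\subseteq[10k]$ is $(3/2)^{10k}$. There are at least $2^{10k}/(10k+1)$ windows, so the average over windows $W'$ is at most $(10k+1)(3/4)^{10k}$.

Choose a window $W_r$ for each $r\in\{0,1\}^k\times\{0,1\}^k$ in turn, minimizing the sum of $2^{-|W_r\triangle W_{r'}|}$ over the earlier $r'$. Exhaustive search does this in time $2^{14k}k^{O(1)}=O(N^3)$. Writing $\Delta_{rr'}=|W_r\triangle W_{r'}|$, we obtain
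\begin{equation}\label{eq:windows}
\sigma:=\sum_{r\ne r'}2^{-\Delta_{rr'}}\le 2^{4k}(10k+1)\Bigl(\frac34\Bigr)^{10k}=(10k+1)\Bigl(\frac{59049}{65536}\Bigr)^k=O(1).
\end{equation}

\emph{The hash.} View an element $a\in\Z_N$ as a string of $6k$ bits, made of a \emph{head} $a_0$ of $k$ bits and a \emph{body} of $5k$ bits. To form $h(a,b)\in\{0,1\}^{10k}$, let $r=(a_0,b_0)$. Write the body of $b$ in order into the positions of $W_r$, and the body of $a$ into the other positions. The range has size $2^{10k}=N^{5/3}$.

\emph{The correction.} Let $E$ consist of the triples $e=(r,r',w)$, where $r=(r_1,r_2)$ and $r'=(r'_1,r'_2)$ are distinct and $w$ is a bit string on $Z=[10k]\setminus(W_r\triangle W_{r'})$. By~\eqref{eq:windows}, $|E|=2^{10k}\sigma=O(N^{5/3})$.

To decide whether $(a,b')\in P_e$, write the body of $a$ outside $W_r$ and the body of $b'$ on $W_{r'}$. Every position of $W_{r'}\setminus W_r$ receives two bits, and every position of $Z$ receives one. The pair belongs to $P_e$ if
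\begin{itemize}
\item $a_0=r_1$ and $b'_0=r'_2$,
\item the two bits agree at every position of $W_{r'}\setminus W_r$, and
\item the bits on $Z$ form $w$.
\end{itemize}
Symmetrically, write the body of $a'$ outside $W_{r'}$ and the body of $b$ on $W_r$. Then $(a',b)\in P'_e$ if $a'_0=r'_1$ and $b_0=r_2$, the two bits agree at every position of $W_r\setminus W_{r'}$, and the bits on $Z$ form $w$.

\emph{The identity.} Fix $a,b,a',b'$. Put $r=(a_0,b_0)$, $r'=(a'_0,b'_0)$, $z=h(a,b)$ and $z'=h(a',b')$. Only triples beginning with this $r$ and $r'$ can contribute to the sum in~\eqref{eq:identity}.

If $r=r'$, there are no such triples, and $z=z'$ holds exactly when $a=a'$ and $b=b'$.

If $r\ne r'$, the left side of~\eqref{eq:identity} is zero. The two agreement conditions say that $z=z'$ on $W_{r'}\setminus W_r$ and on $W_r\setminus W_{r'}$. The two conditions on $Z$ together say that $z$ and $z'$ both restrict to $w$. Summing over $w$ gives $[z=z']$, so the right side is zero too.

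\emph{The sizes.} Since all windows have the same size, $|P_e|=|P'_e|=2^{\Delta_{rr'}/2}$. By the Cauchy--Schwarz inequality and~\eqref{eq:windows},
\[
\sum_e|P_e|=2^{10k}\sum_{r\ne r'}2^{-\Delta_{rr'}/2}\le2^{10k}\cdot2^{2k}\sqrt\sigma=O(N^2).
\]
The sets can be listed directly from their definitions in $k^{O(1)}$ time per element.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\emph{A code.} The features are the edges of the complete graph on $[K]$. Let $\rho=\lfloor K/4\rfloor$ and let $q$ be a large prime. For each vertex $i$ we choose a $\rho\times(K-1)$ matrix $H_i$ over $\F_q$, with columns indexed by the edges at $i$. A \emph{codeword} is a vector in $\F_q^d$ whose restriction to the edges at $i$ lies in $\ker H_i$ for every $i$. We require two properties:
\begin{enumerate}
\item[(i)] every $H_i$ has rank $\rho$;
\item[(ii)] if $|S|\le K/2$, no nonzero codeword is supported on the edges inside $S$.
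\end{enumerate}

For such a set $S$, orient its edges with all out-degrees at most $\lfloor|S|/2\rfloor\le\rho$. Assign to each edge its own row of the matrix at its tail. These rows, restricted to the edges inside $S$, form a square matrix. Its determinant is a nonzero polynomial in the entries of the $H_i$, because some choice of entries makes it the identity matrix. If it does not vanish, (ii) holds for $S$. Multiply these determinants together with one maximal minor of each $H_i$. The product is a nonzero polynomial whose degree is bounded in terms of $K$. For large $q$ it is nonzero at some point, and there (i) and (ii) hold. There are at least $q^{d-K\rho}$ codewords.

\emph{The trees.} Identify $a\in\{0,\dots,q-1\}$ with the interval $(a-1,a]$. Tree $i$ reads the features at $i$ in a fixed order and has one \emph{code leaf} for each vector of $\ker H_i$. To build it, take the trie of these $q^{K-1-\rho}$ vectors and separate each child of a node by at most two thresholds. The tree has at most $n:=2Kq^{K-1-\rho}$ leaves. Let the ball contain $(-1,q-1]^d$. A tuple of code leaves is then valid exactly when it comes from a codeword.

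\emph{What the circuit produces.} Associate with every node of the circuit a set of nonnegative integer vectors indexed by the leaves. An input produces its unit vector. A maximum gate produces the union of its two sets, and a sum gate produces all pairwise sums. The value of a node is the largest inner product of a produced vector with the leaf values. Call the sum of the entries of a vector its degree.

Consider the vectors produced at the output. Setting all leaf values to $1$ shows that they have degree at most $K$. Setting only one value to $1$ shows that their entries are at most $1$. Setting the values to $1$ on a set of $K$ leaves and to $0$ elsewhere then shows that the vectors of degree $K$ are exactly the indicator vectors of valid tuples.

For each codeword $y$, fix a derivation of the indicator vector of its tuple. Descend from the output as long as the current subderivation has a child of degree greater than $K/2$. We stop at a sum gate, which we assign to $y$. The indicator vector splits as $u_1+u_2+u_3$. Here $u_1$ and $u_2$ come from the two inputs of the gate, and $u_3$ is added on the way to the output. All three have degree at most $K/2$.

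\emph{Different codewords have different gates.} Suppose that $y$ and $y'$ are assigned the same gate, with splittings $(u_1,u_2,u_3)$ and $(u'_1,u'_2,u'_3)$. Exchanging $u_\alpha$ and $u'_\alpha$, for any one $\alpha$, gives two vectors that are produced at the output. Their degrees are at most $K$ and add up to $2K$, so both are indicators of valid tuples.

It follows that $u_\alpha$ and $u'_\alpha$ use the same set $S_\alpha$ of trees, and that $y$ and $y'$ agree on all edges leaving $S_\alpha$. So the codeword $y-y'$ vanishes on all edges between different sets among $S_1,S_2,S_3$. Its restriction to the edges inside each $S_\alpha$ is therefore again a codeword, which is zero by (ii). Hence $y=y'$.

The circuit thus has at least $q^{d-K\rho}$ gates. It remains to check that
\[
\tbinom K2-K\rho\ \ge\ \tfrac{K-1}3\,(K-1-\rho).
\]
This is equivalent to $(K-1)(K+2)\ge2\rho(2K+1)$, which holds because $\rho\le K/4$ and $K\ge4$. So there are at least $(n/2K)^{(K-1)/3}$ gates.
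\end{proof}

\end{document}
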